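# Geometry of Grammar Induction: A Sharp Threshold for Sentence Length

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how long unparsed sentences must be in order to determine the syntax of a probabilistic context-free grammar. For almost every grammar with $k$ nonterminals and $d\ge2$ terminals, the answer is $3\log_d k+O(\log\log k)$. The sentences up to this length determine the weights up to a change of basis, and hence the probability of every parse tree. The sentences up to length $3\log_d k-O(1)$ do not even determine how a three-word sentence is bracketed. Since sentence probabilities are polynomial in the weights, our methods are algebraic. We give an identifiability argument that resembles one from the study of self-attention, and combine it with an explicit family of short, unambiguous trees.

## 1 Introduction and Related Work

*Grammar induction* is the problem of recovering syntactic structure from raw sentences. Its standard model is the *probabilistic context-free grammar* (PCFG), and its study goes back to Horning (1969) and Lari & Young (1990). The number of possible sentences grows exponentially with their length, so a corpus gives reliable frequencies only for short ones. This raises a basic question: *how long must the sentences be before their probabilities determine the distribution of parse trees?*

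For hidden Markov models with $k$ states and $d$ symbols, the analogous question has been answered. Allman et al. (2009) bound the required window, and Huang et al. (2016) show that length $O(\log_d k)$ generically suffices. For grammars, spectral methods apply when the shapes of the trees are observed (Cohen et al., 2012). Otherwise, the probability of a sentence is a sum over exponentially many shapes, which destroys the low-rank structure that these methods need.

The closest work is that of Hsu et al. (2012). For a variant with uniformly random shapes, they test local identifiability numerically on small instances. They find that the parameters of an unrestricted PCFG are not identifiable, and that for restricted families the outcome depends on the sentence length. Clark & Fijalkow (2020) give a consistent estimator for a class of *anchored* grammars, where each nonterminal has a terminal of its own. Bailly et al. (2013) formulate the problem as matrix completion, and Parley et al. (2026) study grammars of uniform depth. None of these works determines the required length for general $k$ and $d$.

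We approach the question through the *fibers* of the parametrization, following the analysis of lightning self-attention by Henry et al. (2025). Their proof has two stages. First, repeating one token collapses the bilinear forms of the network to quadratic forms, which are recovered as irreducible factors. Second, the remaining skew-symmetric ambiguity is removed by comparing terms with their reflections. Our argument for grammars has two similar stages, with an irreducible curve in place of the irreducible factors. On its face, this argument involves sentences of every length. Our main task is to show that the information it uses is already contained in very short ones.

### 1.1 Summary of Contributions

We locate the required length up to an additive $O(\log\log k)$, and show that the transition is abrupt. Set
$$
\ell=\lceil\log_d k\rceil,\qquad r=\lceil\log_d 2\ell\rceil,\qquad N_-=3\lfloor\log_d(k/4)\rfloor-1,\qquad N_+=3\ell+4r+7 .
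$$

Below the threshold (Section 3.2), we prove that for almost every PCFG the sentences of length at most $N_-$ determine the probability of *no* tree with between $3$ and $k/2$ leaves.

Above the threshold (Section 3.3), we prove that for almost every PCFG the sentences of length at most $N_+$ determine the probability of *every* tree. The statement is global: the competing grammar is an arbitrary one with $k$ nonterminals. We also compute the dimension of the model.

Finally (Section 3.4), we deduce that fitting the frequencies of these sentences is a consistent estimator of the whole tree distribution.

## 2 Weighted Grammars

Fix $k,d\ge2$. The *letters* (terminals) are $0,\dots,d-1$, and the nonterminals are $1,\dots,k$. A *tree* is either a letter or an ordered pair $\tau\cdot\tau'$ of trees. Its *yield* is the string of its leaves, and its length is the length of its yield. Thus a tree is a bracketed sentence, without nonterminal labels.

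**Definition 1.** A *weighted grammar* $W=(B,e,s)$ consists of a bilinear map $B\colon\mathbb C^k\times\mathbb C^k\to\mathbb C^k$, a vector $e_b\in\mathbb C^k$ for each letter $b$, and a linear form $s$ on $\mathbb C^k$. The *inside vector* and the *weight* of a tree are given by
$$
F(b)=e_b,\qquad F(\tau\cdot\tau')=B(F(\tau),F(\tau')),\qquad \varphi_W(\tau)=s(F(\tau)).
$$
For a string $w$, we define $F(w)$ and $\varphi_W(w)$ by summing over the trees with yield $w$.

The coordinates $B_{A,CD}$, $(e_b)_A$ and $s_A$ are the weights of the rule $A\to CD$, of the rule $A\to b$, and of starting from $A$. For $|w|\ge2$,
$$
F(w)=\sum_{w=w'w''}B(F(w'),F(w'')),\tag{1}
$$
where $w'$ and $w''$ are non-empty.

**Definition 2.** A grammar is *normalized* if $\sum_be_b+B(\mathbf 1,\mathbf 1)=\mathbf 1$ and $s(\mathbf 1)=1$, where $\mathbf 1$ is the all-ones vector. A *PCFG* is a normalized grammar with non-negative real weights.

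A property is *generic* if it holds on a non-empty Zariski open set of weighted grammars. The phrase *almost every PCFG* refers to Lebesgue measure on the polytope of PCFGs.

A matrix $g\in\mathrm{GL}_k(\mathbb C)$ acts on grammars by the *change of basis*
$$
g\cdot W=\big(gB(g^{-1}\,\cdot\,,g^{-1}\,\cdot\,),\ (ge_b)_b,\ sg^{-1}\big).
$$
This replaces $F$ by $gF$ and preserves the weight of every tree. Subtracting $k^2$ from the number of parameters leaves
$$
\Delta=k^3-k^2+kd+k .
$$

## 3 Results

Let $\Phi_N(W)=(\varphi_W(w))_{|w|\le N}$. A learner who knows the probabilities of the sentences of length at most $N$ knows exactly the fiber of $\Phi_N$ through $W$. This map has about $d^N$ coordinates, which suggests a transition at $d^N\approx k^3$ when $d\le k$. The count alone does not show that the coordinates are independent. Nor does it exclude fibers with several components, or say which tree probabilities are lost below the transition.

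### 3.1 Scaffolds

Both sides of the threshold use a degeneration in which each parameter controls a single tree. A *context* $c$ is a tree with one leaf replaced by a hole $\square$, and $c[\tau]$ denotes the result of filling the hole with $\tau$.

**Definition 3.** A *scaffold* of size $k$ consists of distinct trees $t_1,\dots,t_k$ and distinct contexts $c_1,\dots,c_k$ such that:

- each $t_A$ is a letter, or equals $t_C\cdot t_D$ with $C,D<A$;
- $c_1=\square$, and for $A>1$ we have $c_A=c_{\pi(A)}[t_{\sigma(A)}\cdot\square]$ with $\pi(A),\sigma(A)<A$.

Its *test trees* are the trees $t_A$, $c_A[b]$ and $c_A[t_C\cdot t_D]$, for all $A,C,D$ and all letters $b$.

Such families are familiar from learning tree automata (Habrard & Oncina, 2006), where the weights of individual trees can be queried.

**Lemma 3.1.** *Every scaffold of size $k$ has exactly $\Delta$ test trees. Moreover:*

1. *If the indicator functions of finite sets of trees $\mathcal A_1,\dots,\mathcal A_m$ are linearly independent on the test trees, then the polynomials $\sum_{\tau\in\mathcal A_i}\varphi_W(\tau)$ have independent differentials at a generic $W$.*
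2. *The field generated by all tree weights has transcendence degree at most $\Delta$.*

*Proof.* Deferred to Appendix A.1. ∎

### 3.2 Below the Threshold

A scaffold with many ambiguous yields lets us change the weight of a tree while keeping all short strings fixed.

**Theorem 3.2.** *Let $k\ge4d$. For almost every PCFG $W$ and every tree $\tau$ with $3\le|\tau|\le k/2$, there are PCFGs $W'$ arbitrarily close to $W$ such that*
$$
\Phi_{N_-}(W')=\Phi_{N_-}(W)\qquad\text{and}\qquad\varphi_{W'}(\tau)\ne\varphi_W(\tau).
$$

*Proof.* Deferred to Appendix A.2. ∎

In particular, to learn how often a sentence $abc$ is parsed as $(ab)c$, one has to see sentences of length $3\log_dk-O(1)$.

### 3.3 Above the Threshold

In the opposite direction we need a scaffold without ambiguity. Dedicating letters to brackets would reduce the base of the logarithm. We therefore use runs of $r$ zeros as separators, at a cost of only $O(r)$ in length.

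**Lemma 3.3.** *There is an explicit scaffold of size $k$ whose test trees have pairwise distinct yields, all of length at most $N_+-1$.*

*Proof.* Deferred to Appendix A.3. ∎

Let $\mathcal T$ be the set of these $\Delta$ yields. By Lemma 3.1, the polynomials $\varphi_W(w)$ with $w\in\mathcal T$ are algebraically independent, and no larger family of string weights is. This gives the dimension of the model.

**Corollary 3.4.** *For $N\ge N_+-1$, the image of $\Phi_N$ has dimension $\Delta$.*

To pass from this local statement to a global one, we spend one more letter. Let $\mathcal T^+$ consist of the strings in $\mathcal T$ and those obtained from them by inserting one letter $0$. It has at most $(N_++1)\Delta$ elements, each of length at most $N_+$. For $b\neq0$, consider the power series
$$
y=\sum_{n\ge1}\varphi_W(0^n)x^n,\qquad
\mu_b=\sum_{i,j\ge0}\varphi_W(0^ib0^j)x^{i+j},\qquad
\nu=\sum_{i,j\ge0}(i-j)\,\varphi_W(0^i10^j)x^{i+j-1}.
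$$

**Lemma 3.5.** *For generic $W$, every grammar $W'$ that agrees with $W$ on $\mathcal T^+$ has the same series $y$, $\mu_b$ and $\nu$.*

*Proof.* Inserting a letter is induced by a vector field on the space of grammars. We show that the field generated by the weights of $\mathcal T^+$ is closed under this vector field. Closure arguments of this kind come from the identifiability theory of differential equations (Ljung & Glad, 1994; Hong et al., 2020). Details are in Appendix A.4. ∎

We now proceed in two stages, which resemble those of Henry et al. (2025). Write $B=S+\Sigma$, with $S$ symmetric and $\Sigma$ skew-symmetric. The series $y$ comes from a repeated letter and does not depend on $\Sigma$. The series $\nu$ changes sign when sentences are reflected, and is linear in $\Sigma$.

**Lemma 3.6.** *For generic $W$, every grammar $W'$ with the same series $y$ has, after a change of basis, the same $S$, $e_0$ and $s$.*

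*Proof.* Deferred to Appendix A.5. ∎

**Lemma 3.7.** *For generic $W$, every grammar $W'$ with the same $S$, $e_0$, $s$ and the same series $\mu_b$, $\nu$ equals $W$.*

*Proof.* Deferred to Appendix A.6. ∎

Together, these lemmas give our main theorem.

**Theorem 3.8.** *Let $k,d\ge2$. The following holds for a generic weighted grammar $W$, and also for almost every PCFG $W$. If a grammar $W'$ with $k$ nonterminals agrees with $W$ on the strings of length at most $N_+$, or just on $\mathcal T^+$, then $W'=g\cdot W$ for some $g\in\mathrm{GL}_k(\mathbb C)$. In particular, $\varphi_{W'}(\tau)=\varphi_W(\tau)$ for every tree $\tau$.*

*Proof.* The generic statement follows from Lemmas 3.5, 3.6 and 3.7, applied in this order.

PCFGs lie in a proper affine subspace, so they need a further argument. Let $\Omega$ be the union of all Zariski open sets on which the conclusion holds. It is dense, and stable under changes of basis and non-zero rescalings of $s$. Choose $W\in\Omega$ close to a normalized grammar with $B=0$. By the implicit function theorem, the equation $p=\sum_be_b+B(p,p)$ has a solution close to $\mathbf 1$, and then $s(p)\ne0$. Changing basis so that $p$ becomes $\mathbf 1$ and rescaling $s$ gives a normalized element of $\Omega$. The complement of $\Omega$ therefore meets the normalized grammars in a proper algebraic subset, which is a null set in the polytope of PCFGs. ∎

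Competitors with fewer nonterminals are covered by padding with zeros. An exceptional set is unavoidable, since a left-branching and a right-branching grammar can generate the same geometric distribution on the strings $0^n$.

### 3.4 Estimation from Short Sentences

Given $n$ independent sentences from a PCFG $W$, let $\widehat W_n$ be a PCFG with $k$ nonterminals that minimizes the Euclidean distance between $\Phi_{N_+}$ and the empirical frequencies.

**Corollary 3.9.** *For almost every PCFG $W$ that terminates with probability one, $\sum_\tau|\varphi_{\widehat W_n}(\tau)-\varphi_W(\tau)|\to0$ almost surely.*

*Proof.* The law of large numbers and the triangle inequality give $\Phi_{N_+}(\widehat W_n)\to\Phi_{N_+}(W)$. The polytope of PCFGs is compact, and by Theorem 3.8 every limit point of $\widehat W_n$ has the same tree weights as $W$. Hence the tree weights converge pointwise. They sum to at most one and their limit sums to one, so Scheffé's lemma applies. ∎

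## 4 Conclusions and Future Work

We have shown that the syntax of almost every PCFG becomes determined within a window of $O(\log\log k)$ words around the length $3\log_dk$. The width of this window comes from the separators in Lemma 3.3, and we expect that it can be reduced to a constant.

Our results concern the information contained in exact probabilities. They provide neither an efficient algorithm nor a polynomial sample bound. They also assume that the learner uses no more nonterminals than the target. Finally, structured families may lie in the exceptional set. Examples are sparse grammars and the grammars with separate preterminals used in neural parsers (Kim et al., 2019). It would be interesting to know whether their thresholds are also given by counting parameters.

## References

- E. Allman, C. Matias and J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 2009.
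- R. Bailly, X. Carreras, F. Luque and A. Quattoni. Unsupervised spectral learning of WCFG as low-rank matrix completion. *EMNLP*, 2013.
- A. Clark and N. Fijalkow. Consistent unsupervised estimators for anchored PCFGs. *TACL*, 2020.
- S. Cohen, K. Stratos, M. Collins, D. Foster and L. Ungar. Spectral learning of latent-variable PCFGs. *ACL*, 2012.
- W. Fulton. *Intersection Theory*, second edition. Springer, 1998.
- A. Habrard and J. Oncina. Learning multiplicity tree automata. *ICGI*, 2006.
- N. Henry, G. L. Marchetti and K. Kohn. Geometry of lightning self-attention: identifiability and dimension. *ICLR*, 2025.
- H. Hong, A. Ovchinnikov, G. Pogudin and C. Yap. Global identifiability of differential models. *Communications on Pure and Applied Mathematics*, 2020.
- J. Horning. *A Study of Grammatical Inference*. PhD thesis, Stanford University, 1969.
- D. Hsu, S. Kakade and P. Liang. Identifiability and unmixing of latent parse trees. *NeurIPS*, 2012.
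- Q. Huang, R. Ge, S. Kakade and M. Dahleh. Minimal realization problems for hidden Markov models. *IEEE Transactions on Signal Processing*, 2016.
- Y. Kim, C. Dyer and A. Rush. Compound probabilistic context-free grammars for grammar induction. *ACL*, 2019.
- K. Lari and S. Young. The estimation of stochastic context-free grammars using the inside-outside algorithm. *Computer Speech and Language*, 1990.
- L. Ljung and T. Glad. On global identifiability for arbitrary model parametrizations. *Automatica*, 1994.
- J. Parley, F. Cagnetta and M. Wyart. Deep networks learn to parse uniform-depth context-free languages from local statistics. arXiv:2602.06065, 2026.
- C. Reutenauer. *Free Lie Algebras*. Oxford University Press, 1993.

## A Proofs of Theoretical Results

### A.1 Proof of Lemma 3.1

Call $t_1,\dots,t_k$ the *listed* trees. They are closed under taking subtrees. Let $\mathcal Z$ consist of the letters and the products $t_C\cdot t_D$ that are not listed, so that $|\mathcal Z|=d+k^2-k$.

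If $z$ is listed and $A>1$, then $c_A[z]=c_{\pi(A)}[t_{\sigma(A)}\cdot z]$. By induction on $A$, every test tree is therefore listed or of the form $c_A[z]$ with $z\in\mathcal Z$. In the latter case, the unlisted subtrees are exactly $z$ and its ancestors, so the tree determines $z$ and $c_A$. Hence there are $k+k|\mathcal Z|=\Delta$ test trees.

Define a grammar $W_\varepsilon$ that starts from the nonterminal $1$ and has two kinds of rules:

- for each $A$, the rule $A\to b$ or $A\to CD$ that builds $t_A$, with weight $1$;
- for each $A>1$, the rule $\pi(A)\to\sigma(A)\,A$, with weight $\varepsilon^{A-\pi(A)}$.

We regard $\varphi=\sum_\tau\varphi_W(\tau)\,\tau$ and $I_A=\sum_\tau F(\tau)_A\,\tau$ as formal sums, and take limits coefficientwise. At $\varepsilon=0$ each nonterminal has a single rule, so $I_A=t_A+O(\varepsilon)$. The partial derivatives of $\varphi$ with respect to $s_A$, $(e_b)_A$ and $B_{A,CD}$ are
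$$
I_A,\qquad \Gamma_A[b],\qquad \Gamma_A[I_C\cdot I_D].
$$
Here $\Gamma_A$ is the weighted sum of contexts obtained from all paths from $1$ to $A$. Each step of a path applies a binary rule, moves to one child, and replaces the other child $C$ by $I_C$.

A step from $P$ to $P'$ has weight $\varepsilon^n$ with $n\ge P'-P$. Equality holds only when moving to the right child of a rule of the second kind. A path from $1$ to $A$ thus has order at least $A-1$ in $\varepsilon$, with equality only for the path $1,\dots,\pi(\pi(A)),\pi(A),A$. It follows that
$$
\Gamma_A=\varepsilon^{A-1}\big(c_A+O(\varepsilon)\big).
$$
After rescaling, the partial derivatives therefore converge to the test trees. The rescaled Jacobian of the polynomials in claim 1 converges to a matrix of rank $m$. Hence the Jacobian has rank $m$ for small $\varepsilon\ne0$, and so generically.

For claim 2, the vectors $F(t_1),\dots,F(t_k)$ form a basis at $W_0$, hence generically. A generic grammar thus has trivial stabilizer in $\mathrm{GL}_k$, and an orbit of dimension $k^2$. Tree weights are constant on orbits, so the Jacobian of any family of them has rank at most $\Delta$. ∎

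### A.2 Proof of Theorem 3.2

There are finitely many trees $\tau$ in the statement, so we fix one. Let $L=\lfloor\log_d(k/4)\rfloor\ge1$, so that $N_-=3L-1$.

We build a scaffold of size $k-1$. First list, by increasing length, the right-branching trees of all strings of length at most $L$, which we call *combs*. There are at most $2d^L-2\le k/2-2$ of them. Next list the remaining subtrees of $\tau$, children first. There are at most $k/2-1$ of these. Complete the list with arbitrary new products, and set $c_A=t_{A-1}\cdot\square$ for $A>1$. The test trees include $\tau$, and also $t$, $t\cdot t'$ and $t\cdot(t'\cdot t'')$ for all combs $t,t',t''$.

Every string of length $n\le N_-$ is the yield of a test tree other than $\tau$:

- For $n\le2$, this is clear.
- For $n=3$, we have $L\ge2$, so both bracketings are test trees.
- For $4\le n\le3L-1$, there are at least two ways to write $n$ as an ordered sum of three integers in $[1,L]$, and they give different test trees.

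By Lemma 3.1, the map $\Psi(W)=(\Phi_{N_-}(W),\varphi_W(\tau))$ has surjective differential at some grammar with $k-1$ nonterminals.

Every such grammar extends to a normalized one with $k$ nonterminals. Give the new symbol $\ast$ the single rule $\ast\to\ast\ast$, and let the rules $A\to\ast\ast$ and the start weight $s_\ast$ absorb the missing mass. This extension is an affine map. It preserves tree weights, because $\ast$ derives no finite tree.

Hence the restriction of $\Psi$ to normalized grammars has surjective differential at some point, and therefore at almost every PCFG. Almost every PCFG is also interior to the polytope. At such a point $\Psi$ is locally open, so its last coordinate can be moved while the others stay fixed. ∎

### A.3 Proof of Lemma 3.3

**Construction.** A *syllable* is a string $a0^i$ with $a\ne0$, which we identify with its left-branching tree. Every string that starts with a non-zero letter splits uniquely into syllables, as in Lazard elimination (Reutenauer, 1993). A syllable is a *block* if $i<r$ and a *marker* if $i=r$.

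A *marked tree* is a marker, or a product $\beta\cdot u$ of a block and a marked tree. Below, $\beta$ always denotes a block and $u$ a marked tree. The *atoms* are the letter $0$, the blocks and the marked trees. Since $r\ge1$, every letter is an atom.

List the atoms as
$$
0;\qquad 1,\,10,\dots,10^r;\qquad\dots;\qquad(d-1),\dots,(d-1)0^r,
$$
followed by the other marked trees in order of length. Children precede their parents in this list.

Write $0^j\square$ for the context $0\cdot(0\cdots(0\cdot\square))$ with $j$ zeros. List first the contexts $0^j\square$ for $0\le j\le r+1$. Then, for each marked tree $u$ in order, list the contexts $(0^j\square)[u\cdot\square]$ for $0\le j\le r$. The $i$-th marked tree has position at most $i(r+1)+1$, and the contexts that use it start at position $i(r+1)+2$. Hence the first $k$ atoms and the first $k$ contexts form a scaffold.

**Lengths.** If $a,a'\ne0$ and $w$ has no run of $r$ zeros, then $awa'0^r$ is the yield of a marked tree. For $n\le\ell$, there are at least $d^n(1-nd^{-r})\ge d^n/2$ such strings $w$ of length $n$. The number of marked trees of length at most $L=\ell+r+2$ is thus at least
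$$
\tfrac12(d-1)(d^{\ell+1}-1)\ge d^\ell-\tfrac12 ,
$$
and so at least $k$. The first $k$ atoms therefore have length at most $L$, and the first $k$ contexts have at most $L+r$ letters. Test trees have length at most $3L+r=N_+-1$.

**Unambiguity.** We recover a test tree from its yield. Remove the left child of the root for as long as this child is the letter $0$. What remains is either the letter $0$, or a tree of the form $t$, $t\cdot t'$ or $u\cdot(t\cdot t')$, where $t,t'$ are atoms and the leftmost factor is not $0$. In the second case its yield starts with a non-zero letter. The number of removals can thus be read from the original yield, and it suffices to treat the second case.

The products $\beta\cdot0$ and $\beta\cdot u$ are themselves atoms, so only the thirteen shapes below occur. We record their syllable patterns. The symbol $\mathsf b$ stands for a block. The symbols $\mathsf U$, $\mathsf U^+$ and $\mathsf U^{++}$ stand for any number of blocks followed by a syllable with $r$, $r+1$ and $r+2$ zeros, respectively.

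| Shape | Pattern | Shape | Pattern |
|---|---|---|---|
| $\beta$ | $\mathsf b$ | $u\cdot(u'\cdot u'')$ | $\mathsf{UUU}$ |
| $u$ | $\mathsf U$ | $u\cdot0$ | $\mathsf U^+$ |
| $\beta\cdot\beta'$ | $\mathsf{bb}$ | $u\cdot(u'\cdot0)$ | $\mathsf{UU}^+$ |
| $u\cdot\beta$ | $\mathsf{Ub}$ | $u\cdot(0\cdot\beta)$ | $\mathsf U^+\mathsf b$ |
| $u\cdot u'$ | $\mathsf{UU}$ | $u\cdot(0\cdot u')$ | $\mathsf U^+\mathsf U$ |
| $u\cdot(\beta\cdot\beta')$ | $\mathsf{Ubb}$ | $u\cdot(0\cdot0)$ | $\mathsf U^{++}$ |
| $u\cdot(u'\cdot\beta)$ | $\mathsf{UUb}$ | | |

Cutting the yield after each syllable that is not a block reveals its pattern. The patterns are distinct, so the shape is determined, and the pieces determine the atoms. ∎

### A.4 Proof of Lemma 3.5

Let $M=B(e_0,\cdot)+B(\cdot,e_0)$. Define a derivation $\partial$ of the polynomial ring in the weights by
$$
\partial B=M\circ B,\qquad\partial e_b=Me_b,\qquad\partial s=0 .
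$$
Let $Dw$ be the formal sum of the $|w|+1$ insertions of $0$ into $w$, and extend $F$, $\varphi$ and $D$ linearly. We claim that $\partial F(w)=F(Dw)$. For a letter $b$, both sides equal $Me_b$. For longer $w$, apply (1) to each term of $Dw$, and separate the two splittings that isolate the inserted letter:
$$
F(Dw)=MF(w)+\sum_{w=w'w''}\Big(B(F(Dw'),F(w''))+B(F(w'),F(Dw''))\Big).
$$
By induction, this is $\partial$ applied to (1). Hence $\partial\varphi(w)=\varphi(Dw)$.

Let $K_0\subseteq K_1$ be the fields generated over $\mathbb C$ by the polynomials $\varphi(w)$ for $w\in\mathcal T$ and $w\in\mathcal T^+$, respectively. Then $\partial K_0\subseteq K_1$. By Lemmas 3.1 and 3.3, both fields have transcendence degree $\Delta$, so $K_1$ is algebraic over $K_0$. If $f\in K_1$ has minimal polynomial $\sum_ia_iX^i$ over $K_0$, then
$$
\partial f=-\frac{\sum_i(\partial a_i)f^i}{\sum_iia_if^{i-1}}\in K_1 .
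$$
Thus $K_1$ is closed under $\partial$.

Let $R_1$ be the $\mathbb C$-algebra generated by the $\varphi(w)$ with $w\in\mathcal T^+$. Choose a common denominator $h\in R_1\setminus\{0\}$ for the derivatives of its generators. Then $R_1[1/h]$ is closed under $\partial$. For every $w\in\mathcal T^+$ and every $n$, we therefore have $h^m\partial^n\varphi(w)\in R_1$ for some $m$.

Suppose that $h(W)\ne0$ and that $W'$ agrees with $W$ on $\mathcal T^+$. All elements of $R_1$, including $h$, take equal values at $W$ and $W'$. Hence $\varphi_{W'}(D^nw)=\varphi_W(D^nw)$ for all $w\in\mathcal T^+$ and all $n$.

The set $\mathcal T$ contains all letters, so $\mathcal T^+$ contains $01$ and $10$. For $b\ne0$,
$$
D^n(0)=(n+1)!\,0^{n+1},\qquad D^n(b)=n!\sum_{i+j=n}0^ib0^j,\qquad D^n(01-10)=n!\sum_{i+j=n+1}(i-j)\,0^i10^j .
$$
These give all the coefficients of $y$, $\mu_b$ and $\nu$. ∎

### A.5 Proof of Lemma 3.6

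We use the following form of Bézout's theorem. Over an algebraically closed field, the common zero set of $k$ quadrics in projective space has at most $2^k$ irreducible components (Fulton, 1998, Example 12.3.1).

Write $Q(p)=S(p,p)$. By (1), the series $p(x)=\sum_{n\ge1}F(0^n)x^n$ satisfies $y=s(p)$ and
$$
p=xe_0+Q(p).\tag{2}
$$
Let $\mathcal C\subset\mathbb C^k\times\mathbb C$ be the set of solutions $(p,x)$ of (2), and let $R$ be the quotient of $\mathbb C[p,x]$ by these equations.

**Step 1: generic conditions.** We assume the following.

- (a) $Q(p)=0$ only for $p=0$.
- (b) The equation $Q(q)=-e_0$ has exactly $2^k$ solutions. The map $S(q,\cdot)$ is invertible at each of them, and $s$ separates them.
- (c) The matrix $(I-2S(p,\cdot)\mid e_0)$ has rank $k$ at every point of $\mathcal C$.

These conditions are constructible, so they are generic once they hold on a Euclidean open set. Take $Q(p)=(p_i^2)_i$, let $e_0$ have distinct non-zero entries $a_i$, and let $s$ be general. Conditions (a) and (b) hold at and near this point. On $\mathcal C$ we have $(1-2p_i)^2=1-4a_ix$, which vanishes for at most one $i$. This gives (c) at the point.

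Suppose that (c) fails at points $(p_n,x_n)$ for a sequence of grammars converging to this one. By (a), $\|p_n\|=O(1+|x_n|^{1/2})$. A bounded subsequence of $x_n$ contradicts (c) in the limit. Otherwise, a subsequence of $p_n/\sqrt{x_n}$ converges to a solution of $Q(q)=-e_0$ with $S(q,\cdot)$ singular, contradicting (b). So (c) also holds nearby.

**Step 2: growth on $\mathcal C$.** By (a), the forms $Q_1,\dots,Q_k$ are a regular sequence. Hence $\mathbb C[p]/(Q)$ has a basis of $2^k$ monomials $m_j$, which include $1,p_1,\dots,p_k$. Every monomial in $p$ is a combination of the $m_j$ of the same degree and of homogeneous multiples of the $Q_i$. Replacing $Q_i$ by $p_i-x(e_0)_i$ lowers the degree in $p$. Every element of $R$ thus has a *reduced* representative $f=\sum_jf_j(x)m_j(p)$.

The same reduction with $Q=-e_0$ shows that the $m_j$ span the functions on the $2^k$ points of (b). They are therefore linearly independent on these points.

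By the implicit function theorem, each point $q$ of (b) gives a branch of $\mathcal C$ with $x=\eta^2$ and $p=\eta q+O(1)$ as $\eta\to\infty$. Give each $p_i$ degree $1$ and $x$ degree $2$. If $f\ne0$ is reduced of degree $n$, then on this branch
$$
f=\eta^n\sum_j\kappa_jm_j(q)+O(\eta^{n-1}),
$$
where the constants $\kappa_j$ do not depend on $q$ and are not all zero. The sum is non-zero for some $q$. We obtain:

($\star$) A reduced polynomial that vanishes on $\mathcal C$ is zero. One that is $O(|x|^{n/2})$ on $\mathcal C$ as $x\to\infty$ has degree at most $n$.

In particular, $R$ is free of rank $2^k$ over $\mathbb C[x]$. An idempotent of $R$ is bounded on $\mathcal C$, hence constant by ($\star$), so $\mathcal C$ is connected. By (c), $R$ is smooth of dimension one. It is therefore an integrally closed domain.

The map $R\to\mathbb C[[x]]$ given by $p\mapsto p(x)$ is injective, because its kernel is a prime ideal that is not maximal. By (b), the function $s(p)$ takes $2^k$ distinct values over every large $x$. Hence $y$ has degree $2^k$ over $\mathbb C(x)$, and the fraction field of $R$ is $\mathbb C(x,y)$.

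**Step 3: the competitor.** The series $p'(x)$ of $W'$ solves $p'=xe_0'+Q'(p')$, and the Jacobian of this system is invertible over $\mathbb C[[x]]$. Thus $p'$ is algebraic over $\mathbb C(x)$, and its conjugates are isolated solutions. Since $y=s'(p')$, there are at least $2^k$ conjugates.

By Bézout's theorem, there are exactly $2^k$, and the homogenized system has no other solution. The first fact gives $\mathbb C(x,p')=\mathbb C(x,y)$. The second says that $Q'$ satisfies (a).

The reduction of Step 2 now shows that $\mathbb C[x,p']$ is a finite $\mathbb C[x]$-module. The entries of $p'$ are therefore integral over $\mathbb C[x]$, and so lie in $R$. As a map on $\mathcal C$, $p'$ satisfies its quadratic equation, and $\|Q'(p')\|\ge\kappa\|p'\|^2$ for some $\kappa>0$. Hence $\|p'\|=O(|x|^{1/2})$. By ($\star$), $p'$ is an affine function of $p$. Both series vanish at $x=0$, so $p'=gp$ for some matrix $g$.

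**Step 4: the change of basis.** Comparing the coefficients of $x$ gives $e_0'=ge_0$. The linear form $s'g-s$ vanishes on $\mathcal C$, so it is zero by ($\star$).

By (2) and its analogue for $W'$, each entry of $Q'(gp)-gQ(p)$ is a quadratic form that vanishes on $\mathcal C$. Write it as $\sum_j\kappa_jm_j+\sum_i\lambda_iQ_i$, with the $m_j$ quadratic. Its reduced representative is $\sum_j\kappa_jm_j+\sum_i\lambda_i(p_i-x(e_0)_i)$. By ($\star$), all $\kappa_j$ and $\lambda_i$ vanish. Hence $Q'(gp)=gQ(p)$ identically.

The image of $g$ thus contains $e_0'$ and is preserved by $Q'$. So $p'$ is an isolated solution of $\operatorname{rk}(g)$ equations of degree at most two on this image, and has at most $2^{\operatorname{rk}(g)}$ conjugates. Therefore $g$ is invertible, and $g^{-1}\cdot W'$ has the same $S$, $e_0$ and $s$ as $W$. ∎

### A.6 Proof of Lemma 3.7

With $p(x)$ as in (2), set
$$
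J=I-2S(p(x),\cdot),\qquad\alpha=sJ^{-1},\qquad v_b=J^{-1}e_b .
$$
Both $J$ and $\alpha$ depend only on $S$, $e_0$ and $s$. Differentiating (2) gives $dp/dx=v_0$. By (1), the series $P_b=\sum_{i,j}F(0^ib0^j)x^i\tilde x^j$ satisfies
$$
P_b=e_b+B(p(x),P_b)+B(P_b,p(\tilde x)).
$$
Setting $\tilde x=x$ gives $P_b=v_b$. Now let $\rho$ be $(\partial_x-\partial_{\tilde x})P_1$ evaluated at $\tilde x=x$. The same equation gives $J\rho=B(v_0,v_1)-B(v_1,v_0)$. Therefore
$$
\mu_b=\alpha e_b,\qquad\nu=2\,\alpha\,\Sigma(v_0,v_1).\tag{3}
$$

Suppose that the following series are linearly independent over $\mathbb C$:
$$
\alpha_i\,(v_{0,j}v_{1,l}-v_{0,l}v_{1,j}),\qquad1\le i\le k,\quad1\le j<l\le k.\tag{4}
$$
Then so are the $\alpha_i$, and the first identity in (3) determines every $e_b$. This fixes $v_1$, after which the second identity determines $\Sigma$.

The coefficients of (4) are polynomial in $W$, so their independence is a Zariski open condition. It remains to find one example.

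Let $H$ be the matrix with ones on the subdiagonal and zeros elsewhere, and let $T=I-\gamma H$. Choose a vector $a$ with distinct non-zero entries, and set
$$
Q(p)=T^{-1}(p_i^2)_i,\qquad e_0=T^{-1}a,\qquad e_1=T^{-1}\mathbf 1,\qquad s(p)=p_k .
$$
With $z_i=1-2p_i(x)$ and $Z=\operatorname{diag}(z_i)$, we have $TJ=Z-\gamma H$. Hence
$$
v_0=(Z-\gamma H)^{-1}a,\qquad v_1=(Z-\gamma H)^{-1}\mathbf 1,\qquad(\alpha T^{-1})_i=\frac{\gamma^{k-i}}{z_i\cdots z_k}.
$$
For $\gamma\ne0$, replacing $\alpha_i$ by $\gamma^{i-k}(\alpha T^{-1})_i$ does not affect the independence of (4). As $\gamma\to0$, the resulting series converge coefficientwise to
$$
\frac{a_j-a_l}{z_jz_l\;z_i\cdots z_k},\qquad\text{where now }z_i=\sqrt{1-4a_ix}.\tag{5}
$$

By unique factorization, no non-empty product of distinct factors $1-4a_ix$ is a square in $\mathbb C(x)$. The signs of the $z_i$ can therefore be flipped independently by field automorphisms. A linear relation among the functions (5) thus splits according to the set of indices that occur with odd exponent. This set is the symmetric difference of $\{j,l\}$ and $\{i,\dots,k\}$.

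Once this set is fixed, $i$ determines $\{j,l\}$. The functions in one class therefore have distinct values of $i$, and hence distinct orders of decay $|x|^{-(k-i+3)/2}$ at infinity. So the functions (5) are independent, and the series (4) are independent for all small $\gamma\ne0$. ∎
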